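# Newton's method without regularization at generic nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a local error bound, Levenberg-Marquardt methods converge quadratically to nonisolated solutions of a system of equations. If the Jacobian is rank deficient at such a solution and has larger rank nearby, the known convergence theory relies on regularization or rank truncation. We show that, generically and for most starting points, neither is needed.

Let a $C^\infty$ system satisfy the error bound at a solution. Suppose that its first two derivatives there belong to a certain open dense subset of those compatible with the error bound. Then, for small $\delta$, the plain Newton method converges with order two from all points within distance $\delta$ of the solution, except for a fraction of at most $\delta^\sigma$, where $\sigma>0$. For nonsquare systems this holds for the Gauss-Newton method. It also holds within the class of gradient systems, and hence at generic Morse-Bott minima. Examples show that neither the exceptional starting points nor the genericity assumption can be dropped, and that convergence can be lost when the steps are followed by projections.

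**Keywords** Newton method · Gauss-Newton method · Nonisolated solution · Error bound · Morse-Bott condition · Generic convergence

## 1 Introduction

We are concerned with the system

$$H(x)=0,\tag{1}$$

where $H:\mathbb R^n\to\mathbb R^m$ is of class $C^\infty$. We write $J_H$ for its Jacobian and $O$ for its zero set, and we fix $x^*\in O$. Norms are Euclidean, and $\mathcal B(x^*,\delta)$ is the closed ball of radius $\delta$ around $x^*$. When solutions are not isolated, the usual substitute for nonsingularity is *calmness*.

**Condition 1** *There is $\omega>0$ such that $\omega\operatorname{dist}[x,O]\le\|H(x)\|$ for all $x$ near $x^*$.*

Yamashita and Fukushima [17] proved that this condition gives local quadratic convergence of a Levenberg-Marquardt method. The step $p$ of such a method at $x$ minimizes

$$\tfrac12\|H(x)+J_H(x)p\|^2+\tfrac12\alpha\|p\|^2.\tag{2}$$

The choice $\alpha=\|H(x)\|$ is covered in [7]. See [15] for recent results on regularized Newton methods under error bounds. Zeng [18] obtains quadratic convergence by truncating the Jacobian to the rank it has on $O$.

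This paper asks what happens if nothing is regularized or truncated, that is, if

$$p=-J_H(x)^\dagger H(x),\tag{3}$$

where $\dagger$ denotes the Moore-Penrose inverse. For a nonsingular square Jacobian, (3) is Newton's step.

Two observations of Behling, Fischer, Herrich, Iusem and Ye [1] lead to this question. First, they point out that calmness allows the rank of $J_H$ to jump off the solution set. The classical theory of (3), which assumes constant rank [3, 5], then does not apply.

Second, they identify a borderline level of inexactness. A residual of order $\|H(x)\|^2$ in the optimality condition of (2) is harmless for the unconstrained method, but can destroy convergence if a projection follows. For $\alpha=\|H(x)\|$, the step (3) has a residual of norm $\|H(x)\|\,\|p\|$. It therefore lies on this borderline whenever $\|p\|$ is comparable to $\|H(x)\|$. Calmness gives no such bound, however, and Newton's step can be unbounded in every neighborhood of $x^*$.

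The existing results on singular solutions are not encouraging. Under a regularity condition along a null direction of the Jacobian, Newton's method converges linearly from a starlike domain [9, 12]. Singular solutions with this property are critical, which means that Condition 1 fails [11, 12]. For optimality systems, convergence to noncritical multipliers is atypical when critical ones exist [13]. Rebjock and Boumal [16] show by an example that Newton's method can fail near a Morse-Bott manifold of minimizers, where the gradient is calm.

We prove that the generic behavior is different. Suppose that Condition 1 holds and that the first two derivatives of $H$ at $x^*$ avoid a closed, nowhere dense semialgebraic subset of the values that calmness permits. Then iteration (3) converges with order two from all points of $\mathcal B(x^*,\delta)$ except for a fraction of at most $\delta^\sigma$ (Theorem 1). Gradient systems form a thin subclass, and we prove the same statement within that class. Moreover, every smooth calm system has this behavior after almost every quadratic change of variables combined with an affine mixing of the equations (Corollary 1). We know of no earlier convergence theorem of this kind.

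The difficulty is that the steps are unbounded near certain directions of approach to $O$. The direction of approach changes at every iteration according to a rational map, and we cannot assume that it settles down. We show that, generically, it visits the dangerous directions only rarely. A volume estimate then shows that, for most starting points, these visits are never close enough to undo the quadratic decrease.

Polar coordinates are a standard tool for Newton's method at singularities [9], and the induced map on directions at a superattracting fixed point is studied in [10]. The idea of controlling the loss of volume by counting visits to a critical set comes from complex dynamics [6, 8]. No result of these papers is used in our proofs.

Section 2 introduces the map on directions and proves its generic property. Section 3 contains the convergence analysis. Section 4 discusses sharpness and projections.

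## 2 The method and its limit map

Let $r:=\operatorname{rank}J_H(x^*)$. The case $r=\min\{m,n\}$ is classical, and for $r=0$ calmness forces $H=0$ near $x^*$. Hence we assume

$$1\le r<\min\{m,n\},\qquad \nu:=n-r .$$

### 2.1 Jets and normal forms

The *jet* of $H$ at a zero $\xi$ is the pair $(J,Q)$ with $J=J_H(\xi)$ and $Q(\zeta)=\frac12H''(\xi)[\zeta,\zeta]$. We treat two classes simultaneously.

- In the *general class*, $\mathcal J$ is the set of pairs $(J,Q)$ where $J\in\mathbb R^{m\times n}$ has rank $r$ and $Q$ is a homogeneous quadratic map with $Q(\ker J)\subseteq\operatorname{range}J$.
- In the *gradient class*, $m=n$ and $H=\nabla f$. Here $\mathcal J$ contains only those of the above pairs for which $J$ is symmetric and $Q$ is the gradient of a cubic form.

In both cases $\mathcal J$ is a semialgebraic manifold. Lemma 1 below shows that it contains the jets of calm maps. A property is called *generic* if it holds on an open dense semialgebraic subset of $\mathcal J$. The complement of such a set has measure zero.

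Write $\zeta=(y,u)\in\mathbb R^r\times\mathbb R^\nu$. Replacing $(J,Q)$ by $(U^\top JV,\,U^\top Q(V\,\cdot))$ with orthogonal $U$ and $V$, we can bring every jet into the *normal form*

$$J\zeta=(Ly,0),\qquad Q(\zeta)=(q(\zeta),b(\zeta)),\qquad b(y,u)=b(y,0)+S(y)u.\tag{4}$$

Here $q$ has $r$ components, and $S(y)\in\mathbb R^{(m-r)\times\nu}$ is linear in $y$. In the general class we require $L$ to be symmetric positive definite. In the gradient class we require $U=V$, so that $L$ is symmetric and nonsingular. Let $\mathcal Q$ be the vector space of maps $Q$ that occur in (4) for the class under consideration.

A choice of $U,V$ extends smoothly to nearby jets. To see this, project the two column blocks $V_1,V_2$ of $V$ onto $(\ker J)^\perp$ and $\ker J$, and orthonormalize. In the general class, do the same with the second block of $U$ and $(\operatorname{range}J)^\perp$, and take $JV_1(V_1^\top J^\top JV_1)^{-1/2}$ as the first block.

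### 2.2 The limit map

For $Q\in\mathcal Q$ and $v\in\mathbb R^r$, put

$$\Delta(Q,v):=\begin{cases}\det\big(S(v)^\top S(v)\big)&\text{if } m\ge n,\\ \det\big(S(v)S(v)^\top\big)&\text{if } m<n.\end{cases}$$

Where $\Delta\ne0$, define

$$W(v):=q\big(-v,\;S(v)^\dagger b(v,0)\big),\qquad T(v):=L^{-1}W(v).\tag{5}$$

The map $T$ is rational and homogeneous of degree two. It will turn out to be the leading term of the action of (3) on the error normal to $O$.

Both $G:=\Delta^2W$ and $\Delta^3W'$ are polynomial in $(Q,v)$. Therefore

$$P(Q,v):=\Delta\cdot\big(\Delta^{3r}\det W'(v)\big)\cdot\big(v^\top G\big)\tag{6}$$

is a polynomial. It is homogeneous in $v$, of a degree $d\ge1$ that depends only on $n,m,r$.

The polynomial $P$ is not zero. In the general class, take $q=(y_1^2,\dots,y_r^2)$ and $b=y_1S_0u$ with $S_0$ of full rank. In the gradient class, take the gradient of $\frac13\sum_i y_i^3+\frac12y_1\|u\|^2$. In both cases $W(v)=(v_1^2,\dots,v_r^2)$.

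If $\theta$ is a unit vector with $P(Q,\theta)\neq0$, then $T(\theta)\ne0$, and we set

$$R(L,Q,\theta):=T(\theta)/\|T(\theta)\|.$$

**Definition 1** Let $N\ge1$ be an integer. A normal form $(L,Q)$ is *$N$-sparse* if $P(Q,\cdot)\not\equiv0$ and there is $\eta>0$ with the following property. Let $N'\le N$. For $0\le i<N'$, let $(L_i,Q_i)$ be normal forms of the same class within distance $\eta$ of $(L,Q)$, and let $\theta_i$ be unit vectors with $P(Q_i,\theta_i)\ne0$. If

$$\|\theta_{i+1}-R(L_i,Q_i,\theta_i)\|\le\eta\qquad(0\le i<N'-1),$$

then $|P(Q_i,\theta_i)|\le\eta$ holds for at most $r-1$ indices $i$.

The point of this definition is that the bound $r-1$ does not grow with $N$.

**Proposition 1** *For each $N$ and in each of the two classes, a generic jet has an $N$-sparse normal form.*

*Proof* In parts (a) to (c) we work over $\mathbb C$, with the bilinear product $v^\top y$. Let $\mathbb P:=\mathbb P^{r-1}(\mathbb C)$. A set of negative dimension is understood to be empty.

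(a) Let $\mathcal G\subseteq\mathcal Q_{\mathbb C}\times\mathbb P\times\mathbb P$ be the Zariski closure of

$$\{(Q,[v],[G(Q,v)])\mid P(Q,v)\ne0\}.$$

It is irreducible of dimension $\dim\mathcal Q+r-1$. Let $\mathcal G'$ consist of the points $(Q,v,y)\in\mathcal G$ with $P(Q,v)=0$ or $v^\top y=0$. By (6), this is a proper closed subset. Hence there is $Q^\circ$ over which the fibers $\Gamma$ of $\mathcal G$ and $\Gamma'$ of $\mathcal G'$ satisfy

$$\dim\Gamma\le r-1,\qquad\dim\Gamma'\le r-2.$$

Let $L$ be symmetric and nonsingular. A *bad chain* for $(L,Q)$ is a sequence of at most $N$ points $(Q,v_i,y_i)\in\mathcal G$ such that consecutive terms satisfy $v_{i+1}=L^{-1}y_i$ in $\mathbb P$ and at least $r$ terms lie in $\mathcal G'$. Since projection along a projective variety is a closed map, the set $Z$ of pairs $(L,Q)$ having a bad chain is Zariski closed. We show that $Z$ is a proper subset.

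(b) The group $GL_r(\mathbb C)$ acts on $\mathbb P\times\mathbb P$ by $(v,y)\mapsto(gv,g^{-\top}y)$. It is transitive on $I:=\{v^\top y=0\}$, which has dimension $2r-3$. It is also transitive on the complement of $I$, which has dimension $2r-2$.

We use Kleiman's theorem [14] in the following form. If a connected algebraic group acts transitively on a variety, and the dimensions of two subvarieties add up to less than that of the variety, then a general translate of the first misses the second.

For a basis $e_1,\dots,e_r$ of $\mathbb C^r$, let $F_j:=\operatorname{span}(e_1,\dots,e_j)$. The set $\{v\in F_j,\ y\perp F_j\}$ lies in $I$ and has dimension at most $r-2$. The same is true of $\Gamma\cap I\subseteq\Gamma'$. The set $\{v\in F_j,\ y\perp F_{j-1}\}$ has dimension $r-1$. Hence we can choose the basis so that, for $j=1,\dots,r$,

$$\Gamma\cap\{v\in F_j,\ y\perp F_j\}=\emptyset,\qquad(\Gamma'\setminus I)\cap\{v\in F_j,\ y\perp F_{j-1}\}=\emptyset.\tag{7}$$

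Let $j_1(v)$ be the least $j$ with $v\in F_j$, and let $j_2(y)$ be the least $j$ with $e_j^\top y\ne0$. If $j_1(v)=j_2(y)$, then $v^\top y\ne0$. Thus (7) gives

$$j_2(y)\le j_1(v)\ \text{ on }\Gamma,\qquad j_2(y)<j_1(v)\ \text{ on }\Gamma'.\tag{8}$$

(c) For $t\neq0$, define a symmetric matrix $L_t$ by $L_t^{-1}=\sum_jt^je_je_j^\top$. Suppose that $(L_t,Q^\circ)\in Z$ for all $t\ne0$. Along a sequence $t\to0$, we may assume that the bad chains have the same length, meet $\Gamma'$ at the same indices, and converge. Denote the limit by $(v_i,y_i)$.

The coordinates of $v_{i+1}(t)$ in the basis are proportional to $t^je_j^\top y_i(t)$. For $j>j_2(y_i)$, the ratio of coordinate $j$ to coordinate $j_2(y_i)$ tends to zero. Hence $j_1(v_{i+1})\le j_2(y_i)$. Together with (8), this yields

$$r\ge j_1(v_0)\ge j_2(y_0)\ge j_1(v_1)\ge j_2(y_1)\ge\dots\ge1$$

with at least $r$ strict inequalities, which is impossible. So $Z$ is proper.

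(d) Real points are Zariski dense. Therefore there is a nonzero real polynomial $\Theta$ such that $\Theta(L,Q)\ne0$ implies $(L,Q)\notin Z$ and $P(Q,\cdot)\not\equiv0$.

Such a normal form is $N$-sparse. Otherwise, take sequences that violate Definition 1 with $\eta\to0$. Along a subsequence, the points $(Q_i,[\theta_i],[G(Q_i,\theta_i)])\in\mathcal G$ converge to a bad chain for $(L,Q)$, a contradiction.

The set of jets having a normal form with $\Theta\ne0$ is dense and semialgebraic. It is open because normal forms extend continuously to nearby jets. □

### 2.3 The algorithm

**Algorithm 1** Newton (Gauss-Newton) method

- **S1** Choose $x^0\in\mathbb R^n$ and put $k:=0$.
- **S2** Compute $x^{k+1}:=x^k-J_H(x^k)^\dagger H(x^k)$.
- **S3** Increase $k$ by one and return to S2.

Along the sequences covered by Theorem 1, every Jacobian $J_H(x^k)$ has full rank. For $m=n$, Step S2 is then the ordinary Newton step.

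## 3 Convergence analysis

### 3.1 Assumptions

**Assumption 1** The map $H$ is $C^\infty$ near $x^*$, satisfies Condition 1, and has $1\le r<\min\{m,n\}$. In the gradient class, $H=\nabla f$ in addition.

**Assumption 2** The jet of $H$ at $x^*$ has an $N$-sparse normal form, where $N$ is the integer fixed in (17) below.

The integer $N$ depends only on $n,m,r$. Thus Assumption 2 is generic by Proposition 1.

### 3.2 Local analysis

The manifold property in the first lemma is due to Behling and Iusem [2]. We include the short proof.

**Lemma 1** *Let Assumption 1 hold. Near $x^*$, the set $O$ is a smooth manifold of dimension $\nu$ with tangent spaces $\ker J_H(\xi)$, and the jets of $H$ at its points belong to $\mathcal J$.*

*Proof* Choose $r$ components of $H$ with independent gradients at $x^*$. Near $x^*$, their common zeros form a manifold $O'\supseteq O$ of dimension $\nu$. The restriction of $H$ to $O'$ has zero derivative at $x^*$, so it is Lipschitz with constant $\omega/2$ near $x^*$. For $x\in O'$ near $x^*$, this gives

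$$\omega\operatorname{dist}[x,O]\le\|H(x)\|\le\tfrac\omega2\operatorname{dist}[x,O].$$

Hence $O=O'$ locally. The tangent space at $\xi\in O$ lies in $\ker J_H(\xi)$, and $\operatorname{rank}J_H(\xi)\ge r$. So the two spaces coincide and the rank is $r$. Differentiating $H=0$ twice along curves in $O$ gives $Q(\ker J)\subseteq\operatorname{range}J$. □

Let $w\mapsto\xi(w)$, $w\in\mathbb R^\nu$, be a smooth local parametrization of $O$ with $\xi(0)=x^*$. Fix a normal form at $x^*$, taking the one from Assumption 2 if that assumption holds. Extend the matrices $U,V$ smoothly along $O$. Then

$$H_w(\zeta):=U(w)^\top H\big(\xi(w)+V(w)\zeta\big)=(L_wy,0)+Q_w(\zeta)+\mathcal O(\|\zeta\|^3),\tag{9}$$

where $(L_w,Q_w)$ is a normal form. Let $T_w$ be the corresponding map (5).

Near $x^*$ we use the coordinates $z=(w,y)$ defined by $x=\xi(w)+V(w)(y,0)$, and we put

$$\rho:=\|y\|=\operatorname{dist}[x,O],\qquad\theta:=y/\rho.$$

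In these coordinates, Step S2 is written $z^+=\mathcal N(z)$. The next lemma describes this map at small distance from $O$.

**Lemma 2** *Let Assumption 1 hold. There are $C,\delta_0>0$ and an absolute integer $K_0$ with the following property. Let $\|\bar w\|\le\delta_0$, $\|\bar\theta\|=1$ and $D:=\Delta(Q_{\bar w},\bar\theta)>0$. On the ball of radius $D^2/C$ around $(\bar w,\bar\theta,0)$, there are smooth maps $A(w,v,\varepsilon)$ and $F(w,v,\varepsilon)$ such that:*

*(i) $A$, $F$ and their derivatives up to order two are bounded by $CD^{-K_0}$.*

*(ii) $F(w,v,0)=T_w(v)$.*

*(iii) For $\varepsilon>0$, the Jacobian $J_H$ has full rank at the point with coordinates $(w,\varepsilon v)$, and*

$$\mathcal N(w,\varepsilon v)=\big(w+\varepsilon A(w,v,\varepsilon),\ \varepsilon^2F(w,v,\varepsilon)\big).\tag{10}$$

*Proof* Step S2 commutes with the rigid motions in (9). We may therefore apply it to $H_w$ at $\zeta=(\varepsilon v,0)$. Write the new point as $\zeta^+=(\varepsilon^2e,\varepsilon a)$. The linearized residual is

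$$H_w(\zeta)+H_w'(\zeta)(\zeta^+-\zeta)=\varepsilon^2\Big(M\binom ea-g\Big),$$

where

$$M:=\big[\partial_yH_w(\zeta),\ \varepsilon^{-1}\partial_uH_w(\zeta)\big],\qquad g:=\varepsilon^{-2}\big(H_w'(\zeta)\zeta-H_w(\zeta)\big).$$

By Taylor's formula, $M$ and $g$ extend smoothly to $\varepsilon=0$. Omitting the index $w$, their values there are

$$M=\begin{pmatrix}L&\partial_uq(v,0)\\0&S(v)\end{pmatrix},\qquad g=\binom{q(v,0)}{b(v,0)}.\tag{11}$$

If $m\ge n$, consider the normal equations $M^\top M\binom ea=M^\top g$. If $m<n$, consider the Lagrange system of

$$\min\ \tfrac12\|\varepsilon e-v\|^2+\tfrac12\|a\|^2\quad\text{s.t.}\quad M\binom ea=g.$$

In either case we have a square linear system whose data are smooth in $(w,v,\varepsilon)$. If its matrix is nonsingular and $\varepsilon>0$, then $J_H$ has full rank and the solution gives Step S2.

At $(\bar w,\bar\theta,0)$, the inverse of this matrix has norm $\mathcal O(1/D)$. For $m\ge n$, this holds because $M$ in (11) is $\operatorname{diag}(I,S)$ times a matrix with bounded inverse. For $m<n$, elimination using $L$ reduces the system to one with matrix $SS^\top$.

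The bound on the inverse persists on the stated ball if $C$ is large. On that ball, $(e,a)=\mathcal O(D^{-1})$, its first two derivatives are $\mathcal O(D^{-3})$, and $\zeta^+$ is uniformly small. At $\varepsilon=0$, both cases give

$$a=S(v)^\dagger b(v,0),\qquad Le=q(v,0)-\partial_uq(v,0)a.\tag{12}$$

It remains to return to the coordinates $z$. Let $(\Xi(w,\zeta),Y(w,\zeta))$ be the coordinates of $\xi(w)+V(w)\zeta$. Then $\Xi(w,0)=w$ and $Y(w,(y,0))=y$. Moreover, $Y(w,\cdot)$ vanishes on the zero set of $H_w$, which is a graph $y=-L^{-1}q(0,u)+\mathcal O(\|u\|^3)$. By Taylor's formula,

$$\Xi=w+\Xi_1(w,\zeta)\zeta,\qquad Y=Y_1(w,\zeta)y+Y_2(w,u)[u,u].$$

The coefficients are smooth, with $Y_1(w,0)=I$ and $Y_2(w,0)[u,u]=L^{-1}q(0,u)$. Thus (i) and (iii) hold with

$$A:=\Xi_1(w,\zeta^+)(\varepsilon e,a),\qquad F:=Y_1(w,\zeta^+)e+Y_2(w,\varepsilon a)[a,a].$$

Finally, (12) gives $LF(w,v,0)=q(v,0)-\partial_uq(v,0)a+q(0,a)=q(-v,a)$. This is (ii). □

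**Lemma 3** *Let Assumption 1 hold. There are an integer $K\ge1$, depending only on $n$ and $m$, and a constant $\kappa>0$ such that the following holds for*

$$\beta(z):=\kappa|P(Q_w,\theta)|,\qquad\mathcal A:=\{z\mid\|w\|<\delta_0,\ 0<\rho<\beta(z)^{2K}\}.$$

*We have $\beta\le\frac12$ for $\|w\|\le\delta_0$. At every $z\in\mathcal A$, the Jacobian $J_H$ has full rank and*

$$\|w^+-w\|\le\rho\beta^{-K},\qquad\rho^2\beta^K\le\rho^+\le\rho^2\beta^{-K},\qquad\|\theta^+-R(L_w,Q_w,\theta)\|\le\rho\beta^{-K}.\tag{13}$$

*Furthermore, $\mathcal N$ is smooth and injective on the ball of radius $\rho\beta^K$ around $z$, and*

$$|\det\mathcal N'(z)|\ge\rho^r\beta^K.\tag{14}$$

*Proof* Let $p:=|P(Q_w,\theta)|>0$. Call a quantity *moderate* if it is at most $C'p^{-K'}$, where $C'$ is independent of $z$ and $K'$ depends only on $n$ and $m$.

By (6), the reciprocals of $\Delta(Q_w,\theta)$ and $|\det T_w'(\theta)|$ are moderate. Hence so are the bounds in Lemma 2(i) and the reciprocal of the radius in that lemma. Consider

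$$\Phi_\varepsilon(w',v):=\big(w'+\varepsilon A(w',v,\varepsilon),\,F(w',v,\varepsilon)\big).$$

The matrix $\Phi_0'(w,\theta)$ is block triangular with diagonal blocks $I$ and $T_w'(\theta)$. By Cramer's rule, its inverse has moderate norm. Euler's identity $T_w'(\theta)\theta=2T_w(\theta)$ shows that both $\|T_w(\theta)\|$ and its reciprocal are moderate.

The quotient $\|F(w,\theta,\rho)-T_w(\theta)\|/\rho$ is moderate as well. Therefore (10), with $\varepsilon=\rho$, gives (13) with a moderate factor in place of $\beta^{-K}$, provided that $\rho$ is below the reciprocal of a suitable moderate bound.

Now suppose that $\rho$ and $\|(w',v)-(w,\theta)\|$ are both below the reciprocal of a suitable moderate bound. The estimate on second derivatives then gives

$$\|\Phi_0'(w,\theta)^{-1}\Phi_\rho'(w',v)-I\|\le\tfrac12.$$

So $\Phi_\rho$ is injective on this ball of points $(w',v)$, and $1/|\det\Phi_\rho'(w,\theta)|$ is moderate. Since $\rho\le1$ and

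$$\mathcal N(w',y')=\operatorname{diag}(I,\rho^2I)\,\Phi_\rho(w',y'/\rho),$$

the assertions on injectivity and on the determinant follow, again with moderate factors.

Only finitely many moderate bounds have occurred, and $p$ is bounded above. Let $K\ge1$ be at least as large as all their exponents. Then choose $\kappa$ so small that $\kappa p\le\frac12$ and all these bounds are at most $(\kappa p)^{-K}$. □

The map $\mathcal N$ contracts Lebesgue measure strongly, because it roughly squares $\rho$. We use a measure for which this effect disappears. For $0<\delta<\frac12$, let $\mu$ be the measure on $\{z\mid0<\rho<\frac12\}$ with density

$$\chi(z):=\frac{\delta}{(\delta+\|w\|)^{\nu+1}}\cdot\frac1{\rho^r(\log\rho)^2}.$$

Its total mass is finite and independent of $\delta$. Put $\mathcal A_\delta:=\{z\in\mathcal A\mid\rho<\delta\}$.

**Lemma 4** *Let Assumption 1 hold. There is $C_1\ge1$, independent of $\delta$, such that every Borel function $h\ge0$ satisfies*

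$$\int_{\mathcal A_\delta}h(\mathcal N(z))\,\beta(z)^{8Kn}\,d\mu(z)\le C_1\int h\,d\mu.\tag{15}$$

*Proof* For $z\in\mathcal A_\delta$, (13) gives

$$\frac{\delta+\|w^+\|}{\delta+\|w\|}\le2\beta^{-K},\qquad\Big(\frac{\rho^+}\rho\Big)^r\le\rho^r\beta^{-Kr},\qquad\rho^3\le\rho^+\le\rho.$$

With (14), we obtain

$$\frac{\chi(z)}{|\det\mathcal N'(z)|}\le9\cdot2^{\nu+1}\beta(z)^{-K(n+2)}\chi(z^+).\tag{16}$$

Fix a point $z'=(w',y')$ with $y'\ne0$, and let $s:=\|y'\|^{1/2}$. For $0<t\le1$, consider its preimages $z\in\mathcal A_\delta$ with $\beta(z)\ge t$. By (13), they satisfy $st^K\le\rho\le st^{-K}$ and lie within distance $2st^{-2K}$ of $(w',0)$. By the injectivity in Lemma 3, any two of them are at least $st^{2K}$ apart. So there are at most $(5t^{-4K})^n$ of them.

Grouping the preimages by the dyadic size of $\beta$, we see that the sum of $\beta(z)^{4Kn+1}$ over all preimages in $\mathcal A_\delta$ is bounded independently of $z'$ and $\delta$. Since $8Kn\ge K(n+2)+4Kn+1$, the change of variables formula and (16) give (15). □

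We now fix the constants $B$, $\tau$ and an integer $N\ge1$ by

$$B:=16dKn,\qquad\tau:=\frac1{16K(B+2)^r},\qquad(B+2)^{(r-1)/N}\le\frac65.\tag{17}$$

They depend only on $n,m,r$.

For an orbit $z^k=(w_k,y_k)$ of $\mathcal N$, write $\rho_k$, $\theta_k$, $\beta_k$ for the associated quantities, and put

$$\psi_k:=-\log\beta_k,\qquad\lambda:=-\log\delta,\qquad X_k:=\tau\lambda+\sum_{i<k}\big(\psi_i+\log(2C_1)\big).$$

The next lemma says that, for most orbits, the closeness of each approach to the dangerous directions is controlled by the earlier ones.

**Lemma 5** *Let Assumptions 1 and 2 hold, and let $\delta_0$ be sufficiently small. There are $C_2>0$, independent of $\delta$, and a set $\mathcal E$ with $\mu(\mathcal E)\le2C_2\delta^\tau$ such that the following holds for $z^0\notin\mathcal E$ with $0<\rho_0<\frac12$. Whenever $z^0,\dots,z^{k-1}\in\mathcal A_\delta$ and $\|w_k\|<\delta_0$, we have*

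$$\psi_k\le BX_k.\tag{18}$$

*Proof* Since $P(Q_0,\cdot)\not\equiv0$, we may assume that the maximum of $|P(Q_w,\cdot)|$ on the unit ball is bounded away from zero for $\|w\|\le\delta_0$.

We use the Remez inequality of [4]. If a polynomial of degree at most $d$ has maximum modulus one on the unit ball of $\mathbb R^r$, then the subset of the ball where its modulus is at most $t$ has volume at most $c(r,d)\,t^{1/d}$.

By homogeneity, $\beta^{-1/(2d)}$ is therefore integrable in $\theta$, uniformly in $w$. Let $h_0:=\beta^{-1/(2d)}$ for $\|w\|<\delta_0$, and $h_0:=0$ elsewhere. Then $\int h_0\,d\mu\le C_2$ with $C_2$ independent of $\delta$.

Define $h_k:=\beta^{8Kn}\,(h_{k-1}\circ\mathcal N)$ on $\mathcal A_\delta$, and $h_k:=0$ elsewhere. Lemma 4 gives $\int h_k\,d\mu\le C_1^kC_2$. By Markov's inequality, the set

$$\mathcal E:=\bigcup_{k\ge0}\{h_k>(2C_1)^k\delta^{-\tau}\}$$

has measure at most $2C_2\delta^\tau$. For an orbit as in the statement,

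$$h_k(z^0)=\beta_k^{-1/(2d)}\prod_{i<k}\beta_i^{8Kn}\le(2C_1)^k\delta^{-\tau}.$$

Taking logarithms gives (18). □

On its own, (18) lets $\psi_k$ grow like $(B+1)^k$, which would overwhelm quadratic convergence. Sparsity reduces this growth to $(3/2)^k$ and leads to the main result.

**Theorem 1** *In either of the two classes, let Assumption 1 hold, and let the jet of $H$ at $x^*$ satisfy Assumption 2, which is a generic condition. There is $\sigma>0$, depending only on $n,m,r$, such that for every sufficiently small $\delta>0$ there is a set $\mathcal E_\delta$ with*

$$\operatorname{vol}\mathcal E_\delta\le\delta^\sigma\operatorname{vol}\mathcal B(x^*,\delta)$$

*and the following property. For every $x^0\in\mathcal B(x^*,\delta)\setminus\mathcal E_\delta$, all Jacobians $J_H(x^k)$ in Algorithm 1 have full rank, the sequence $\{x^k\}$ converges to some $\hat x\in O$, and*

$$\|x^k-\hat x\|\le\delta^{2^{k-1}}\quad(k\ge0),\qquad\lim_{k\to\infty}\frac{\log\|x^{k+1}-\hat x\|}{\log\|x^k-\hat x\|}=2.\tag{19}$$

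*Proof* Let $\|w_0\|<\delta$, $0<\rho_0<\delta$ and $z^0\notin\mathcal E$. Put $\ell_k:=-\log\rho_k$, and take $\eta$ from Definition 1. We require $\delta$ to be so small that:

- $\delta^{1/2}\le\eta$, $\ \delta^{3/4}\le\frac12$ and $3\delta^{3/4}<\delta_0$;
- $(L_w,Q_w)$ is within $\eta$ of $(L_0,Q_0)$ whenever $\|w\|\le3\delta^{3/4}$;
- $|\log(\kappa\eta)|+\log(2C_1)\le\tau\lambda/4$.

(a) We prove by induction that, for all $k\ge0$,

$$z^k\in\mathcal A_\delta\qquad\text{and}\qquad K\psi_k\le\frac\lambda{16}\Big(\frac32\Big)^k.\tag{20}$$

Suppose that (20) holds for all indices below $k$. By (13), $\ell_{i+1}\ge2\ell_i-K\psi_i$ for $i<k$. Hence, for $j\le k$,

$$2^{-j}\ell_j\ge\lambda-\frac\lambda{32}\sum_{i\ge0}\Big(\frac34\Big)^i=\frac78\lambda.\tag{21}$$

For $i<k$, it follows that

$$\|w_{i+1}-w_i\|\le\rho_i\beta_i^{-K}\le\delta^{(3/4)2^i}.\tag{22}$$

Thus $\|w_j\|\le3\delta^{3/4}$ for $j\le k$, and (18) holds for all indices up to $k$.

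Call an index $i<k$ *critical* if $|P(Q_{w_i},\theta_i)|\le\eta$. By (13) and the definition of $\mathcal A$,

$$\|\theta_{i+1}-R(L_{w_i},Q_{w_i},\theta_i)\|\le\rho_i^{1/2}\le\eta.$$

Definition 1 therefore applies to every block of at most $N$ consecutive indices below $k$. So at most $(r-1)(k/N+1)$ indices are critical.

If $i$ is not critical, then $\psi_i\le|\log(\kappa\eta)|$, and so $X_{i+1}\le\frac54X_i$. If $i$ is critical, then (18) gives $X_{i+1}\le(B+2)X_i$. Using (17), we obtain

$$X_k\le\tau\lambda\Big(\frac54\Big)^k(B+2)^{(r-1)(k/N+1)}\le\tau\lambda(B+2)^{r-1}\Big(\frac32\Big)^k.$$

Now (18) and the definition of $\tau$ give the inequality in (20). By (21), we have $\ell_k>2K\psi_k$, and also $\rho_k<\delta$ for $k\ge1$. Hence $z^k\in\mathcal A_\delta$, and the induction is complete.

(b) By Lemma 3, all Jacobians along the sequence have full rank. By (21) and (22), $z^k$ converges to a point $\hat z=(\hat w,0)$, which represents some $\hat x\in O$. From (20) and (21),

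$$K\psi_k\le\frac1{14}\Big(\frac34\Big)^k\ell_k.\tag{23}$$

In particular, $\rho_i\beta_i^{-K}\le\rho_i^{13/14}$ and $\rho_{i+1}\le\rho_i^{27/14}$. For small $\delta$, this gives $\sum_{i>k}\rho_i\beta_i^{-K}\le\rho_k$. Therefore

$$\rho_k\le\|z^k-\hat z\|\le3\rho_k\beta_k^{-K}\le3\delta^{(3/4)2^k}.\tag{24}$$

By (13), $|\ell_{k+1}-2\ell_k|\le K\psi_k$. Together with (23), this shows $\ell_{k+1}/\ell_k\to2$. The change of coordinates is bi-Lipschitz, so (23) and (24) give the limit in (19).

(c) For small $\delta$, the density $\chi$ is at least $2^{-\nu-1}\delta^{-n}\lambda^{-2}$ on $\{\|w\|<\delta,\ 0<\rho<\delta\}$. The part of $\mathcal E$ in this set thus has Lebesgue measure $\mathcal O(\delta^{n+\tau}\lambda^2)$. The set $\{\rho=0\}$ has measure zero.

Finally, apply these conclusions with $C_3\delta$ in place of $\delta$, where the constant $C_3$ is chosen so that the corresponding coordinate region covers $\mathcal B(x^*,\delta)$. For small $\delta$, the volume bound holds with $\sigma:=\tau/2$, and (24) gives the first estimate in (19). □

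In the gradient class, Condition 1 says that the critical points of $f$ near $x^*$ form a manifold whose tangent spaces are the kernels of the Hessian. This is the Morse-Bott condition. At a local minimizer it is equivalent to the Polyak-Łojasiewicz inequality [16]. Theorem 1 therefore applies to Newton's method at such minimizers whenever the second and third derivatives of $f$ are generic.

The next statement shows that the exceptional jets come from the way a problem is written.

**Corollary 1** *Let Assumption 1 hold. Let $\varphi:\mathbb R^n\to\mathbb R^n$ range over the polynomial maps of degree at most two with $\varphi(x^*)=x^*$, and let $E:\mathbb R^n\to\mathbb R^{m\times m}$ range over the affine maps. For almost every pair $(E,\varphi)$, the conclusion of Theorem 1 holds for $x\mapsto E(x)H(\varphi(x))$. If $H=\nabla f$, it holds for $\nabla(f\circ\varphi)$ for almost every $\varphi$.*

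*Proof* We may assume that $x^*=0$ and that $E(0)$ and $\varphi'(0)$ are nonsingular. The new system is then calm, with the same $r$. Modulo terms of higher order, the transformations form a Lie group that acts on $\mathcal J$.

The linear transformations take $J$ to any matrix of rank $r$. The choice $E=I+E_1(\zeta)$, $\varphi=\zeta+\varphi_2(\zeta)$ adds $E_1(\zeta)J\zeta+J\varphi_2(\zeta)$ to $Q$. By (4), this can be any element of $\mathcal Q$. So the action is transitive in the general class.

In the gradient class, the linear transformations take $J$ to any symmetric matrix of the same inertia. The term $\varphi_2$ adds $\zeta^\top J\varphi_2(\zeta)$ to the cubic part of $f$, and this can be any cubic form that vanishes on $\ker J$. So the orbits are open.

In both cases the orbit map is a submersion into $\mathcal J$. The preimage of the null set of exceptional jets is therefore null. □

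## 4 Final remarks

Theorem 1 concerns exact arithmetic, and its exponent $\sigma$ is small. Genericity is relative to the two classes of Sect. 2.1, so a class with further structure may consist entirely of exceptional jets. We now examine the other restrictions.

### 4.1 Sharpness of results

In some dimensions no exceptional starting points occur. In others they are generically present.

**Proposition 2** *Let Assumption 1 hold.*

*(i) Suppose that the matrix $S(v)$ at $x^*$ has full rank for all $v\ne0$. Then Algorithm 1 converges Q-quadratically to a solution from every point near $x^*$. In the general class, this hypothesis is generic if $|m-n|\ge r-1$.*

*(ii) Let $m=n$ and $r\ge2$, and let $\nu$ be odd. For a generic jet in either class, every neighborhood of $x^*$ contains a nonempty open set on which Newton's step is defined and has length greater than one.*

*Proof* (i) Here $D$ in Lemma 2 is bounded away from zero for small $\bar w$. So (10) gives $\rho^+=\mathcal O(\rho^2)$ and $\|w^+-w\|=\mathcal O(\rho)$ near $x^*$, while points of $O$ are fixed. The iterates thus converge, with $\|x^k-\hat x\|=\mathcal O(\rho_k)$. This proves the rate.

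The rank deficient $(m-r)\times\nu$ matrices have codimension $|m-n|+1$. If this exceeds the dimension $r-1$ of the unit sphere, a generic linear map $S$ takes no unit vector to such a matrix.

(ii) Restrict $v$ to the plane of the first two coordinates. Generically, $\det S(v)$ and $\operatorname{adj}(S(v))\,b(v,0)$ have no common nonzero complex root. Indeed, this is a Zariski open condition, and it holds for the gradient of

$$\sum_{j=1}^\nu\Big(\tfrac12(y_1-jy_2)u_j^2+y_2^2u_j\Big).$$

Since $\det S$ is odd, it changes sign at some point $\theta$ of the unit circle. There, $S(\theta)$ has corank one and $b(\theta,0)$ is not in its range. By (11), $\operatorname{adj}(M)g\ne0$ at $(w,v,\varepsilon)=(0,\theta,0)$.

Choose a short arc around $\theta$. For small $\varepsilon>0$, the vector $\operatorname{adj}(M)g$ stays away from zero on this arc, while $\det M$ has opposite signs at its ends. Hence $M^{-1}g$ is unbounded on the part of the arc where it is defined, and so is Newton's step. The assertion follows by continuity. □

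Some genericity assumption is necessary. The function $f(y,u)=\frac12y^2(1+u)$ is the Lagrangian of a degenerate problem of the kind studied in [13]. Its gradient is calm at the origin, but $S\equiv0$. For $y\ne0$, each Newton step halves both $y$ and $1+u$.

The next example shows more. Even if $P(Q,\cdot)\not\equiv0$, so that the first step behaves well from most points, the conclusion of Theorem 1 can fail.

*Example 1* Let

$$H(y_1,y_2,u):=\big(y_1+y_1^2,\ \ y_2(1+u),\ \ y_1u+y_2^2\big).$$

This map is calm at the origin. We have $S(v)=v_1$ and $T(v)=(v_1^2,-v_2^3/v_1)$, so $P(Q,\cdot)\not\equiv0$. With $p:=u^+-u$, Newton's equations read

$$y_1^+=\frac{y_1^2}{1+2y_1},\qquad y_2^+=-\frac{y_2p}{1+u},\qquad y_1p=y_2^2\Big(1+\frac{2p}{1+u}\Big)-uy_1^+ .$$

Start with $|y_2|\ge2|y_1|>0$. Suppose that all Newton steps are defined and that the iterates stay in the cube $[-\frac1{10},\frac1{10}]^3$. Then $|p|\le\frac15$.

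As long as $t:=|y_2/y_1|\ge2$, the third equation gives $|y_1p|\ge(\frac59-\frac1{32})y_2^2\ge\frac12y_2^2$. The first two equations then give $t^+\ge t^3/3>2$. Hence $t_k\ge(2/\sqrt3)^{3^k}$.

On the other hand, $|y_1|$ after $k$ steps is at least $c^{2^k}$ for some $c>0$. So $|y_2|\to\infty$, a contradiction. From a cone of positive density, the iteration therefore meets a singular Jacobian or leaves the cube.

### 4.2 An example with projections

The linear convergence theorem of [1] for constrained equations does not extend to $\alpha=0$, even in the favorable situation of Proposition 2(i). By (12), the step (3) generally has a component along $O$ that is comparable to the distance from $O$. The following example, modeled on Example 4 of [1], shows the effect.

*Example 2* Let

$$H(x):=(x_2,\ x_1x_2-3x_2^2),\qquad\Omega:=\{x\in\mathbb R^2\mid x_1+x_2\ge0\}.$$

We have $\|H(x)\|\ge|x_2|=\operatorname{dist}[x,O]$ everywhere, and $\operatorname{dist}[x,O\cap\Omega]\le\sqrt2\,|x_2|$ on $\Omega$. Thus both error bounds used in [1] hold.

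For $x_2\ne0$, Newton's step leads to $(x_1-3x_2,0)$ and solves the equation at once. If it is followed by the projection onto $\Omega$, however, it takes $(-t,t)$ to $(-2t,2t)$ for every $t>0$. The projected iteration therefore diverges from all points with $x_2\ne0$ and $x_1<3x_2$.

The regularization in (2) thus serves two purposes. It prevents long steps, and it makes the step nearly orthogonal to $O$. Theorem 1 shows that the first is generically unnecessary for most starting points. Example 2 shows that the second still matters when projections are used.
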